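# Long Jumps, Square-Root Errors: A Sharp Accumulation Law for γ-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Trajectory Models (CTM) sample by alternating long jumps along a learned Probability Flow ODE with renoising of strength $\gamma$. Kim et al. (2023) bound the total variation error of this sampler by a sum of square roots of the jump lengths. We replace it by the square root of a sum and prove that the new bound is optimal. If the teacher's score error and its density-weighted divergence are at most $\varepsilon$ in $L^2$, the error on the grid $T=t_0>\dots>t_N=0$ is at most $7\varepsilon\,(T^2+\gamma^2\sum_{n\ge1}t_n^2)^{1/2}$. This holds for every data distribution and for jumps of any length, and it involves neither the dimension nor a Lipschitz constant. A lower bound matches it up to a universal factor for every $\gamma$, grid and dimension. We also show that score accuracy alone gives no such guarantee. The upper bound extends to inexact students, early stopping and Restart schedules.

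## 1 Introduction

A CTM (Kim et al., 2023) learns the solution map of a teacher's Probability Flow (PF) ODE between any two noise levels. Its $\gamma$-sampler jumps below the next noise level and adds noise to return to it. The choice $\gamma=0$ is deterministic, and $\gamma=1$ is the multistep sampler of Consistency Models (Song et al., 2023). When $\gamma>0$ the jumps overlap, so the same teacher error is incurred many times.

Theorems 1 and 8 of Kim et al. state that an exactly distilled CTM has total variation error

$$\mathcal O\Big(\sum_{n=1}^{N}\sqrt{t_{n-1}-\sqrt{1-\gamma^2}\,t_n}\Big).\tag{1}$$

Their discussion anticipates, without proof, that the sum can be moved under the square root when $\gamma\in\{0,1\}$. The dependence of (1) on the teacher is left implicit, and its derivation applies a guarantee for the reverse SDE (S. Chen et al., 2023) to an ODE.

For general data, later work offers two ways to analyze the sampler. One bounds each jump in total variation using score and divergence errors (R. Li et al., 2024), and then adds the bounds. This allows long jumps but grows linearly in $N$. The other uses the chain rule for KL divergence (Jain et al., 2025; Y. Chen et al., 2025). This grows like $\sqrt N$, but it needs the learned and true trajectories to stay close. Jain et al. derive such closeness from score accuracy only for short jumps, and they note that jumps to time zero are left out. Appendix A reviews the literature further.

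We obtain square-root growth for arbitrarily long jumps, without comparing trajectories. The main tool is a dimension-free inequality for one denoise–renoise round trip (Proposition 6). It lets us charge the teacher's error on each overlap to the variance dissipated by the following noise step. The total variance available is bounded independently of $N$.

## 2 Preliminary

Let $p_0=p_{\rm data}$ be any probability measure on $\mathbb R^d$, and let $p_u=p_0*\mathcal N(0,u^2I)$. We write $\mu(f)=\int f\,d\mu$ and $\|\cdot\|_u=\|\cdot\|_{L^2(p_u)}$, and $Z$ denotes a standard Gaussian vector. The Hellinger distance is $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$, so that $D_{TV}\le H$.

The PF ODE has velocity $v_u=-u\nabla\log p_u$. Its solution map from level $t$ to level $s$, in either direction, is $G(\cdot,t,s)$.

**Teacher and Student.** A teacher denoiser $D_\phi$ has score error

$$e_u(x)=\frac{D_\phi(x,u)-x}{u^2}-\nabla\log p_u(x).$$

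Its ODE has velocity $(x-D_\phi(x,u))/u=v_u+w_u$, where $w_u=-ue_u$, and solution map $G_\phi$. We make only qualitative regularity assumptions:

- $D_\phi$ and $\nabla_xD_\phi$ are continuous on $\mathbb R^d\times(0,T]$, and all teacher trajectories exist on $(0,T]$.
- If a jump ends at level $0$, the limit $G_\phi(x,t,0)=\lim_{s\downarrow0}G_\phi(x,t,s)$ exists for almost every $x$.

The student $G_\theta$ is any measurable map. It is *optimal* if $G_\theta=G_\phi$.

**$\gamma$-sampling.** Put $s_n=\sqrt{1-\gamma^2}\,t_n$ and $\sigma_n^2=t_n^2-s_n^2$. With independent standard Gaussians $Z_n$, the sampler is

$$x_{t_n}=G_\theta(x_{t_{n-1}},t_{n-1},s_n)+\sigma_nZ_n,\qquad n=1,\dots,N.\tag{2}$$

We denote the law of $x_{t_N}$ by $p_{\theta,N}$.

**Teacher Accuracy.** Let $\mathcal A_uw=\nabla\!\cdot w+w\cdot\nabla\log p_u$ be the Stein operator. The *score error* and the *Stein error* are

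$$\varepsilon(u)=\|e_u\|_u,\qquad \delta(u)=u\,\|\mathcal A_ue_u\|_u .$$

Both are averages under the training distribution. Score and Jacobian accuracy together control $\delta$, since $\delta(u)^2\le\varepsilon(u)^2+u^2p_u(\|\nabla e_u\|_F^2)$ by Lemma 7.

## 3 Accumulated Error of γ-Sampling

In this section $T=t_0>\dots>t_N=0$, the student is optimal, and $x_{t_0}\sim p_T$, as in Kim et al. Theorem 5 removes these restrictions. Define

$$S^2=\sum_{n=1}^N\big(t_{n-1}^2-s_n^2\big)=T^2+\gamma^2\sum_{n=1}^{N}t_n^2 .$$

We call a teacher *$\varepsilon$-accurate* if $\varepsilon(u)\le\varepsilon$ and $\delta(u)\le\varepsilon$ for all $u\in(0,T]$.

### 3.1 The Square-Root Law

**Theorem 1 ($N$-step $\gamma$-sampling).** *For every data distribution, every $\varepsilon$-accurate teacher, every $\gamma\in[0,1]$ and every grid,*

$$D_{TV}(p_{\rm data},p_{\theta,N})\le H(p_{\rm data},p_{\theta,N})\le7\varepsilon S\le10\,\varepsilon\sqrt T\,\sqrt{\sum_{n=1}^N\Big(t_{n-1}-\sqrt{1-\gamma^2}\,t_n\Big)} .$$

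**Theorem 2 (Matching lower bound).** *For every $d$, $\gamma$, grid and $\varepsilon>0$, there are a Gaussian data distribution and an $\varepsilon$-accurate teacher with*

$$D_{TV}(p_{\rm data},p_{\theta,N})\ge\tfrac1{13}\min\{1,\varepsilon S\}.$$

The worst-case error is therefore $\Theta(\min\{1,\varepsilon S\})$, with universal constants. On the uniform grid with $T=1$, the bounds have the following orders.

| Analysis | Error bound |
|---|---|
| Kim et al. (2023), teacher dependence implicit | $\sqrt N+\gamma N$ |
| One-jump ODE bound, summed over jumps | $\varepsilon(1+\gamma^2N)$ |
| Theorem 1 (optimal) | $\varepsilon\sqrt{1+\gamma^2N}$ |

### 3.2 Square-Root Growth for a Fixed Model

The data distribution in Theorem 2 depends on the grid. The exponent $1/2$ is also attained by one bounded distribution and one teacher.

**Proposition 3.** *Let $p_{\rm data}$ be uniform on $\{-1,1\}$, and let $T=\gamma=1$ and $t_n=1-n/N$. There are universal constants $c,N_0>0$ such that, for each $\varepsilon\in(0,1]$, some $\varepsilon$-accurate teacher satisfies*

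$$c\min\Big\{1,\frac{\varepsilon\sqrt N}{(\log N)^{7/2}}\Big\}\le D_{TV}(p_{\rm data},p_{\theta,N})\le7\varepsilon\sqrt N\qquad\text{for all }N\ge N_0 .$$

This example separates Theorem 1 from both earlier approaches. Each jump from a level $t\ge1/2$ sends mass of order $\varepsilon$ to the wrong atom. Its total variation error and its mean squared trajectory error are then both of order $\varepsilon$. The summed bound and the KL chain rule thus become vacuous at $N\asymp\varepsilon^{-1}$, whereas Theorem 1 remains informative up to $N\asymp\varepsilon^{-2}$.

### 3.3 Score Accuracy Alone Is Insufficient

The hypothesis on $\delta$ cannot be dropped. The next statement adapts the ODE counterexamples of G. Li et al. (2024) and R. Li et al. (2024) to every $\gamma$.

**Proposition 4.** *Fix $\gamma$, a grid and $\eta\in(0,1)$, and let $p_{\rm data}=\mathcal N(0,1)$. There is a sequence of smooth teachers, with a common Lipschitz constant in $x$, such that $\sup_{x,u}|e_u(x)|\to0$ while $D_{TV}(p_{\rm data},p_{\theta,N})\ge1-\eta$.*

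In particular, the implicit constant in (1) cannot tend to zero with the score error alone.

## 4 Conclusion

Errors from overlapping jumps add in quadrature, for all data and all jump lengths. This determines the worst-case error of $\gamma$-sampling with $\varepsilon$-accurate teachers up to a universal factor. Particular distributions, such as strongly log-concave ones, can behave better because the sampler contracts. We do not claim optimality for every time-dependent error profile, and we do not obtain a KL bound.

## A Related Works

**Multistep Sampling.** The closest result is that of Jain et al. (2025). They prove a KL bound for jump-and-renoise sampling with an $L$-Lipschitz teacher and Ornstein–Uhlenbeck jumps of length at most $1/(2+2L)$, and they state a variant with jumps of length $O(1/d)$. They need no derivative accuracy, and their sampler ends with a noise step. Y. Chen et al. (2025) allow long jumps under approximate self-consistency along the true PF ODE.

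Lyu et al. (2023) and Spagnoletti et al. (2026) give Wasserstein recursions governed by stability constants of the learned or exact map. Xu et al. (2023) bound the Wasserstein error of Restart sampling by a contracting term plus a term linear in the number of restarts.

**Deterministic Sampling.** G. Li et al. (2024) assume Jacobian accuracy. R. Li et al. (2024) control total variation through the Stein error in $L^1$, which is weaker than our $L^2$ requirement. Lemma 9 is the Hellinger analogue of their estimate. Our contribution concerns $\gamma>0$.

**Proof Techniques.** Propagating a test function backward and tracking its variance is a standard method, applied to the reverse SDE by Giapitzakis et al. (2026). Lipschitz bounds for heat-flow maps, as in Lemma 8, go back to Kim and Milman (2012) and Mikulincer and Shenfeld (2022). Lemma 7 uses the classical Bochner-type identity for a weighted divergence. The proof of Proposition 6 was prompted by an analogy with products of monotone sequences of positive contractions (Ando et al., 2024).

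## B Theoretical Insights on γ-Sampling

### B.1 The General Form

Consider (2) with any levels $T=t_0\ge\dots\ge t_N\ge0$ such that $t_{N-1}>0$, and any $s_n\in[0,t_n]$. Keep $\sigma_n^2=t_n^2-s_n^2$, and let $x_{t_0}\sim\pi$. Each jump consists of a *progress* interval $[t_n,t_{n-1}]$ and an *overshoot* interval $[s_n,t_n]$. Define

$$a_n^2=\int_{s_n}^{t_n}\big[t_n\,\varepsilon(u)^2+(t_n-s_n)\,\delta(u)^2\big]du,\qquad b_n=\int_{t_n}^{t_{n-1}}\delta(u)\,du,$$

$$c_n^2=\mathbb E_{x\sim p_{t_{n-1}}}H^2\Big(\mathcal N\big(G_\theta(x,t_{n-1},s_n),\sigma_n^2I\big),\ \mathcal N\big(G_\phi(x,t_{n-1},s_n),\sigma_n^2I\big)\Big).$$

If $\sigma_n>0$, then $c_n^2\le\mathbb E|G_\theta-G_\phi|^2/(4\sigma_n^2)$. If $\sigma_n=0$, the two Gaussians are point masses.

**Theorem 5 (General accumulation law).** *We have*

$$H(p_{t_N},p_{\theta,N})\le H(\pi,p_T)+4\mathcal E,\qquad \mathcal E=\int_{t_N}^T\delta(u)\,du+\Big(\sum_na_n^2\Big)^{1/2}+\Big(\sum_nc_n^2\Big)^{1/2}.$$

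With $\pi=p_T$, this has the following special cases.

- **Exact teacher.** The bound becomes $H^2\le4\sum_n\mathbb E|G_\theta-G|^2/\sigma_n^2$. This is the Hellinger form of the chain-rule bound, up to a constant.
- **Restart schedules.** With an optimal student, repeating one interval $K$ times contributes a term proportional to $\sqrt K$.
- **Errors that diverge at low noise.** Suppose $\varepsilon(u),\delta(u)\le\eta/u$, $t_N>0$ and $\gamma^2\le1/2$. Then $a_n^2\le2\eta^2(t_n/s_n-1)\le2\eta^2\gamma^2$. An optimal student therefore has $H\le4\eta\big(\log(T/t_N)+\gamma\sqrt{2N}\big)$.

### B.2 A Round-Trip Inequality

Let $Q_{s,u}h(x)=\mathbb E\,h(x+\sqrt{u^2-s^2}\,Z)$. Then $(Q_{s,u}h)\circ G(\cdot,u,s)$ is the expected value of $h$ after denoising from $u$ to $s$ and renoising back to $u$.

**Proposition 6.** *Let $0<s<u$, and let $h$ be smooth and bounded with bounded derivatives of all orders. For every data distribution,*

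$$\big\|h-(Q_{s,u}h)\circ G(\cdot,u,s)\big\|_u^2\le2u(u-s)\,\|\nabla h\|_u^2 .$$

The denoising map can have an arbitrarily large Lipschitz constant. The proof differentiates only its inverse, which is always $(u/s)$-Lipschitz.

### B.3 Stein Error from Jacobian Error

**Lemma 7.** *For every $u>0$, $\ \delta(u)^2\le\varepsilon(u)^2+u^2p_u(\|\nabla e_u\|_F^2)$.*

## C Theoretical Supports and Proofs

### C.1 Auxiliary Facts

For bounded $\psi$ and $H=H(\mu,\nu)$,

$$|\mu(\psi)-\nu(\psi)|\le2H\|\psi\|_{L^2(\nu)}+H^2\|\psi\|_\infty,\qquad\|\psi\|_{L^2(\mu)}\le\|\psi\|_{L^2(\nu)}+H\|\psi\|_\infty .\tag{3}$$

The first inequality follows from $\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2$. The second is the triangle inequality.

If $k\in C^1$ is bounded and Lipschitz, and $w\in C^1$ satisfies $w,\mathcal A_uw\in L^1(p_u)$, then

$$p_u(k\,\mathcal A_uw)=-p_u(\nabla k\cdot w).\tag{4}$$

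To see this, integrate by parts after multiplying $k$ by a cutoff at radius $R$ with gradient $O(1/R)$, and let $R\to\infty$.

**Lemma 8.** *For $0<r\le u$, the map $G(\cdot,r,u)$ is a $(u/r)$-Lipschitz diffeomorphism that sends $p_r$ to $p_u$. Consequently, if $h$ is $C^1$ and Lipschitz, then $k_r=h\circ G(\cdot,r,u)$ satisfies*

$$\partial_rk_r+v_r\cdot\nabla k_r=0,\qquad\|\nabla k_r\|_r\le\frac ur\,\|\nabla h\|_u .\tag{5}$$

*Proof.* Differentiating the convolution gives

$$\nabla\log p_u(x)=\frac{\mathbb E[x_0\mid x_u=x]-x}{u^2},\qquad\nabla^2\log p_u(x)=\frac{\operatorname{Cov}(x_0\mid x_u=x)}{u^4}-\frac I{u^2}\succeq-\frac I{u^2}.\tag{6}$$

Choose $R$ with $p_0(|y|\le R)\ge1/2$. Jensen's inequality under the posterior gives

$$e^{u^2|\nabla\log p_u(x)|^2/2}\le\Big(\int e^{-|x-y|^2/(2u^2)}p_0(dy)\Big)^{-1}\le2e^{(|x|+R)^2/(2u^2)} .$$

So the smooth field $v_u$ has linear growth, locally uniformly in $u>0$, and its flow is global. The equation $\partial_up_u+\nabla\!\cdot(p_uv_u)=0$ and Liouville's formula show that the flow transports the marginals.

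By (6), $\nabla v_u\preceq I/u$. The logarithm of the distance between two trajectories therefore has derivative at most $1/u$, which gives the Lipschitz bound. Finally, $k_r$ is constant along trajectories, and the chain rule gives the gradient bound. ∎

**Lemma 9.** *Let $0<s<t$ and $Y_t\sim p_t$. Let $Y_u=G_\phi(Y_t,t,u)$ have density $q_u$, and set*

$$R_u=\sqrt{p_u/q_u}\,(Y_u),\qquad\xi_u=R_u\,(\mathcal A_uw_u)(Y_u),\qquad M=\tfrac12\int_s^t|\xi_u|\,du .$$

*Then, for $u\in[s,t]$,*

$$\mathbb E[R_u^2\psi(Y_u)]=p_u(\psi),\qquad2(1-R_u)=\int_u^t\xi_r\,dr,\qquad\|\xi_u\|_{L^2}=\delta(u).$$

*In particular $|1-R_u|\le M$ and $\|M\|_{L^2}\le\frac12\int_s^t\delta$. Moreover, for all $0\le s\le t$,*

$$H\big(G_\phi(\cdot,t,s)\sharp p_t,\ p_s\big)\le\tfrac12\int_s^t\delta(u)\,du.\tag{7}$$

*Proof.* The teacher flow consists of $C^1$ diffeomorphisms, so $q_u>0$. The first identity is then a change of measure, and it implies the third. Along $Y_u$,

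$$\frac d{du}\log q_u(Y_u)=-\nabla\!\cdot(v_u+w_u),\qquad\frac d{du}\log p_u(Y_u)=-\nabla\!\cdot v_u+w_u\cdot\nabla\log p_u .$$

Thus $R_u'=\xi_u/2$, and $R_t=1$ gives the second identity. Minkowski's inequality bounds $\|M\|_{L^2}$.

For $s>0$, (7) follows from $H(q_s,p_s)=\|1-R_s\|_{L^2}$. The case $s=0$ follows because $H$ is jointly lower semicontinuous under weak convergence. ∎

### C.2 Proof of Proposition 6

Let $X_u\sim p_u$. For $r\in[s,u]$ put

$$X_r=G(X_u,u,r),\qquad h_r=Q_{r,u}h,\qquad k_r=h\circ G(\cdot,r,u).$$

Since $\partial_rh_r=-r\Delta h_r$ and $v_r=-r\nabla\log p_r$,

$$\frac d{dr}h_r(X_r)=-r\,(\mathcal A_r\nabla h_r)(X_r).$$

The right side is integrable uniformly on $[s,u]$, because (6) gives $\|\nabla\log p_r\|_r^2\le d/r^2$. Multiply by $h(X_u)=k_r(X_r)$, integrate, and use (4):

$$\mathbb E\big[h(X_u)\big(h(X_u)-h_s(X_s)\big)\big]=\int_s^ur\,p_r(\nabla k_r\cdot\nabla h_r)\,dr .$$

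As $\nabla h_r=Q_{r,u}\nabla h$, Jensen's inequality gives $\|\nabla h_r\|_r\le\|\nabla h\|_u$. Together with (5), this bounds the integral by $u(u-s)\|\nabla h\|_u^2$. Finally,

$$\mathbb E\big(h(X_u)-h_s(X_s)\big)^2=2\,\mathbb E\big[h(X_u)\big(h(X_u)-h_s(X_s)\big)\big]-\big(\|h\|_u^2-\|h_s\|_s^2\big),$$

and the last bracket is nonnegative by Jensen's inequality. ∎

### C.3 Proof of Theorem 5

We first bound the effect of one overshoot in terms of the variance dissipated by renoising.

**Lemma 10.** *Let $0\le s\le t$, and let $f$ be measurable with $|f|\le1$. Put*

$$g=Q_{s,t}f,\qquad V=\|f\|_t^2-\|g\|_s^2,\qquad\nu=G_\phi(\cdot,t,s)\sharp p_t,$$

*and let $a^2=\alpha^2+\beta^2$, where $\alpha^2=t\int_s^t\varepsilon(u)^2du$ and $\beta^2=(t-s)\int_s^t\delta(u)^2du$. Assume $a<\infty$. If $\Psi\in C^1([-1,1])$ has $\Psi(0)=0$ and $|\Psi'|\le1$, then*

$$|\nu(\Psi(g))-p_s(\Psi(g))|\le2a\sqrt V+2a^2 .$$

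*Proof.* The case $s=t$ is trivial. Assume first that $0<s<t$, and use the notation of Lemma 9. By Cauchy–Schwarz, $\int_s^t\delta\le\beta$, so $\|M\|_{L^2}\le\beta/2$.

For $u<t$, the function $h_u=Q_{u,t}f$ has bounded derivatives of all orders, and $h_s=g$. Put

$$\ell=\sqrt{t-s},\qquad J(u)=\sqrt{2u}\,\|\nabla h_u\|_u .$$

From $\partial_uh_u=-u\Delta h_u$ and $\partial_up_u=u\Delta p_u$ we get $\frac d{du}\|h_u\|_u^2=J(u)^2$. Since $\|h_u\|_u\le\|f\|_t$,

$$\int_s^tJ(u)^2du\le V.\tag{8}$$

*Step 1: decomposition.* Let $W_u=\Psi(g(Y_s))-R_u\Psi(h_u(Y_u))$. Lemma 9 and the identity $1-R_s^2=2(1-R_s)-(1-R_s)^2$ give

$$\begin{aligned}\nu(\Psi(g))-p_s(\Psi(g))&=\mathbb E\big[\Psi(g(Y_s))(1-R_s^2)\big]\\&=\int_s^tp_u\big(\Psi(h_u)\,\mathcal A_uw_u\big)du+\int_s^t\mathbb E[W_u\xi_u]\,du-\mathbb E\big[\Psi(g(Y_s))(1-R_s)^2\big].\end{aligned}\tag{9}$$

The last term has absolute value at most $\beta^2/4$. By (4) and (8), the first has absolute value at most

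$$\int_s^tu\,\varepsilon(u)\|\nabla h_u\|_u\,du=\int_s^t\sqrt{u/2}\;\varepsilon(u)J(u)\,du\le\alpha\sqrt{V/2}.$$

*Step 2: the remainder $W_u$.* Fix $u\in(s,t)$ and put $k_r=h_u\circ G(\cdot,r,u)$. Let $\omega=(1-M)_+$. Then $\omega\le R_r$ for all $r\in[s,t]$, and $1-\omega\le M$. Since $g$, $h_u$ and $\Psi$ are bounded by one,

$$\begin{aligned}|W_u|&\le|g(Y_s)-h_u(Y_u)|+M\\&\le\omega\,|g(Y_s)-h_u(Y_u)|+3M\\&\le R_s\,|g-k_s|(Y_s)+\omega\,|k_s(Y_s)-k_u(Y_u)|+3M.\end{aligned}\tag{10}$$

The first summand has $L^2$ norm $\|g-k_s\|_s$. Because $g=Q_{s,u}h_u$, Proposition 6 bounds this by $\ell J(u)$.

For the second summand, (5) gives $\frac d{dr}k_r(Y_r)=(w_r\cdot\nabla k_r)(Y_r)$. The difference $|k_s(Y_s)-k_u(Y_u)|$ is also at most $2$. Therefore

$$\begin{aligned}\mathbb E\big[\omega^2|k_s(Y_s)-k_u(Y_u)|^2\big]&\le2\int_s^u\mathbb E\big[R_r^2\,|w_r\cdot\nabla k_r|(Y_r)\big]dr\\&\le2\int_s^ur\varepsilon(r)\,\frac ur\,\|\nabla h_u\|_u\,dr\\&\le2u\|\nabla h_u\|_u\,\frac{\ell\alpha}{\sqrt t}\le2\alpha\ell J(u).\end{aligned}$$

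Since $\sqrt{2\alpha\ell J}\le\alpha+\ell J/2$, (10) yields

$$\|W_u\|_{L^2}\le\tfrac32\ell J(u)+\alpha+\tfrac32\beta .$$

*Step 3: summation.* Using $\|\xi_u\|_{L^2}=\delta(u)$ and (8), the middle term of (9) has absolute value at most $\frac32\beta\sqrt V+\alpha\beta+\frac32\beta^2$. Altogether,

$$|\nu(\Psi(g))-p_s(\Psi(g))|\le\Big(\frac\alpha{\sqrt2}+\frac32\beta\Big)\sqrt V+\alpha\beta+\frac74\beta^2\le2a\sqrt V+2a^2 .$$

For $s=0$, apply this bound at level $r>0$ and let $r\downarrow0$. Then $h_r\to h_0$ uniformly, $h_0$ is bounded and continuous, $Y_r\to Y_0$ almost surely, and $p_r\to p_0$ weakly. So both sides converge. ∎

*Proof of Theorem 5.* By data processing and the triangle inequality, we may assume $\pi=p_T$. We may also assume $\mathcal E<\infty$.

Write $p=p_{t_N}$ and $q=p_{\theta,N}$, and choose a version of $f_N=\frac{d(p-q)}{d(p+q)}$ with values in $[-1,1]$. Then

$$L:=p(f_N)-q(f_N)=(p+q)(f_N^2)\ \ge\ \max\{H(p,q)^2,\ \|f_N\|_{t_N}^2\}.\tag{11}$$

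Propagate $f_N$ backward through the sampler by setting

$$g_n=Q_{s_n,t_n}f_n,\qquad f_{n-1}=g_n\circ G_\theta(\cdot,t_{n-1},s_n),\qquad V_n=\|f_n\|_{t_n}^2-\|g_n\|_{s_n}^2\ge0 .$$

For $\Psi_1(x)=x$ and $\Psi_2(x)=x^2/2$, define

$$\Delta_n^{(i)}=p_{t_{n-1}}(\Psi_i(f_{n-1}))-p_{s_n}(\Psi_i(g_n)),\qquad B=\sum_{n=1}^N\max_{i=1,2}|\Delta_n^{(i)}|<\infty .$$

*Step 1: one jump.* We claim that

$$|\Delta_n^{(i)}|\le2(a_n+c_n)\sqrt{V_n}+b_n\|g_n\|_{s_n}+2(a_n+b_n+c_n)^2.\tag{12}$$

Let $\mu=G_\phi(\cdot,t_{n-1},s_n)\sharp p_{t_{n-1}}$ and $\nu=G_\phi(\cdot,t_n,s_n)\sharp p_{t_n}$. By (7), the composition rule for flows, and data processing,

$$H(\mu,\nu)\le b_n/2,\qquad H(\nu,p_{s_n})\le a_n/2 .$$

We split $\Delta_n^{(i)}$ into three differences. For the overshoot, Lemma 10 gives

$$|\nu(\Psi_i(g_n))-p_{s_n}(\Psi_i(g_n))|\le2a_n\sqrt{V_n}+2a_n^2 .$$

For the progress interval, (3) and $|\Psi_i(x)|\le|x|$ give

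$$|\mu(\Psi_i(g_n))-\nu(\Psi_i(g_n))|\le b_n\big(\|g_n\|_{s_n}+a_n/2\big)+b_n^2/4 .$$

For the student, let $\tau(y)^2=\operatorname{Var}f_n(y+\sigma_nZ)\le1$. Then $p_{s_n}(\tau^2)=V_n$, so (3) gives $\|\tau\|_{L^2(\mu)}\le\sqrt{V_n}+(a_n+b_n)/2$. Let $\kappa$ be the Hellinger distance between $\mathcal N(y,\sigma_n^2I)$ and $\mathcal N(y',\sigma_n^2I)$. Applying (3) to $f_n-g_n(y)$ gives

$$|g_n(y')-g_n(y)|\le2\kappa\,\tau(y)+2\kappa^2 .$$

Take $y$ and $y'$ to be the teacher's and the student's outputs at $x\sim p_{t_{n-1}}$. Averaging and using Cauchy–Schwarz,

$$|p_{t_{n-1}}(\Psi_i(f_{n-1}))-\mu(\Psi_i(g_n))|\le2c_n\sqrt{V_n}+c_n(a_n+b_n)+2c_n^2 .$$

Adding the three estimates proves (12).

*Step 2: the total variance.* We have $q(f_N)=p_T(f_0)$ and $p_{s_n}(g_n)=p_{t_n}(f_n)$. Telescoping gives $L=-\sum_n\Delta_n^{(1)}\le B$. Telescoping the second moments and using (11) gives, for each $n$,

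$$\|g_n\|_{s_n}^2+\sum_{k\ge n}V_k=\|f_N\|_{t_N}^2+2\sum_{k>n}\Delta_k^{(2)}\le L+2B\le3B .$$

Hence $\sum_nV_n\le3B$ and $\max_n\|g_n\|_{s_n}^2\le3B$.

*Step 3: closing the estimate.* Sum (12) over $n$ and apply Cauchy–Schwarz. Since $\sum_nb_n=\int_{t_N}^T\delta$ and $\sum_n(a_n+b_n+c_n)^2\le\mathcal E^2$, we obtain

$$B\le2\mathcal E\sqrt{3B}+2\mathcal E^2 .$$

Therefore $H(p,q)\le\sqrt L\le\sqrt B\le(\sqrt3+\sqrt5)\,\mathcal E\le4\mathcal E$. ∎

### C.4 Proof of Theorem 1

In Theorem 5 we have $c_n=0$, $\int_0^T\delta\le\varepsilon T$, and

$$a_n^2\le\varepsilon^2(t_n-s_n)(2t_n-s_n)\le2\varepsilon^2\sigma_n^2 .$$

Thus $\mathcal E\le\varepsilon\big(T+(2\sum_n\sigma_n^2)^{1/2}\big)\le\sqrt3\,\varepsilon S$, and $4\sqrt3<7$. The last inequality of the theorem follows from $t_{n-1}^2-s_n^2\le2T(t_{n-1}-s_n)$ and $7\sqrt2<10$. ∎

### C.5 Proof of Theorem 2

Take $p_{\rm data}=\mathcal N(0,S^2I)$ and $e_u\equiv\varepsilon\mathbf n$ for a unit vector $\mathbf n$. Put $\rho(u)=\sqrt{S^2+u^2}$. Then $\varepsilon(u)=\varepsilon$ and $\delta(u)=u\varepsilon/\rho(u)\le\varepsilon$. Solving the linear teacher ODE gives

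$$\frac{G_\phi(x,t,s)}{\rho(s)}=\frac x{\rho(t)}+\varepsilon\big(\rho(t)-\rho(s)\big)\mathbf n .$$

At each level $u$ that it visits, the sampler therefore has law $\mathcal N(\rho(u)z\mathbf n,\rho(u)^2I)$ for some $z\ge0$. Initially $z=0$.

Since $\rho\le\sqrt2S$ on $[0,T]$, jump $n$ increases $z$ by at least $\varepsilon(t_{n-1}^2-s_n^2)/(2\sqrt2S)$. Noise step $n$ multiplies $z$ by

$$\rho(s_n)/\rho(t_n)\ge e^{-\sigma_n^2/(2S^2)},$$

and the product of these factors is at least $e^{-1/2}$. At the end, $z\ge\varepsilon S/(2\sqrt{2e})\ge\varepsilon S/5$. With $Z$ scalar, concavity of $r\mapsto\mathbb P(|Z|\le r)$ gives

$$D_{TV}=\mathbb P(|Z|\le z/2)\ge\min\{1,\varepsilon S\}\;\mathbb P(|Z|\le0.1)\ge\tfrac1{13}\min\{1,\varepsilon S\}.\qquad∎$$

### C.6 Proof of Proposition 3

The upper bound is Theorem 1, since $S^2\le N$.

*The teacher.* The coordinate $y_u(x)=\int_0^xp_u$ is constant along the true flow. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac15,\frac15]$, equals one on $[-\frac1{10},\frac1{10}]$, and has $|\chi'|\le20$. Set

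$$w_u(x)=-\frac{j(u)\,\chi(y_u(x))}{p_u(x)},\qquad j(u)=\frac\varepsilon{20}\,u\,e^{-1/(4u^2)},\qquad m(t)=\int_0^tj(u)\,du\le\frac1{10}.$$

Then $\mathcal A_uw_u=-j(u)\chi'(y_u)$, so $\delta(u)\le\varepsilon$. Since $y_u(1)=\frac12\mathbb P(0\le Z\le2/u)>\frac15$, the field $w_u$ is supported in $[-1,1]$. On that interval $p_u\ge e^{-1/(2u^2)}/(6u)$. Hence

$$\varepsilon(u)^2\le12\,j(u)^2e^{1/(2u^2)}/u\le\varepsilon^2 .$$

Along the teacher flow, $dy/du=-j(u)\chi(y)$. So $G_\phi(x,t,0)$ equals $+1$ if $y_t(x)>-m(t)$ and $-1$ if $y_t(x)<-m(t)$. In particular, the teacher misassigns mass $m(t)$ under $p_t$.

*The two-state chain.* Consider renoising to level $t_n$ and jumping back to $0$. The probability $r_n$ of moving from $+1$ to $-1$ satisfies

$$r_n\le\mathbb P(1+t_nZ<0)\le\tfrac12e^{-1/(2t_n^2)} .$$

A uniform input gives output $+1$ with probability $\frac12+m(t_n)$. The reverse move therefore has probability $r_n+2m(t_n)$. The bias $z=\mathbb P(+1)-\frac12$ starts at $m(1)$, stays in $[0,\frac12]$, and is updated by

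$$z\mapsto(1-2r_n)z+m(t_n)(1-2z).$$

Its final value is the total variation error.

Let $t_*=(2\log N)^{-1/2}$. For $t_n\le t_*$ we have $2r_n\le1/N$, and $(1-1/N)^N\ge1/4$. If $z\ge1/4$ at the start of one of these steps, the final bias is at least $1/16$. Otherwise it is at least $\frac18\sum_{t_n\le t_*}m(t_n)$.

For large $N$ and $u\in[t_*-2t_*^3,t_*]$, we have $1/(4u^2)=\frac12\log N+O(1)$, so $j(u)\gtrsim\varepsilon t_*N^{-1/2}$. Thus $m\gtrsim\varepsilon t_*^4N^{-1/2}$ on $[t_*-t_*^3,t_*]$. This interval contains at least $Nt_*^3/2$ grid points. The sum is therefore $\gtrsim\varepsilon\sqrt N\,t_*^7$, with universal implied constants. ∎

### C.7 Proof of Proposition 4

Put $\rho(u)=\sqrt{1+u^2}$. Take a smooth $\lambda\ge0$ that is compactly supported in $(0,t_{N-1})$ and has integral $\Lambda$. For $k\ge1$ set

$$w_u(x)=\frac{\lambda(u)\rho(u)}k\,\sin\frac{kx}{\rho(u)} .$$

For fixed $\lambda$, the score error is uniformly $O(1/k)$, and its $x$-derivative is bounded uniformly in $k$. The phase $\vartheta=kx/\rho(u)$ obeys $d\vartheta/du=\lambda(u)\sin\vartheta$. Each teacher jump is therefore uniformly within $O(1/k)$ of the true jump.

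If $\gamma>0$, each of the first $N-1$ jumps is followed by noise of a fixed positive variance. If $\gamma=0$, these jumps are exact. In both cases the input to the last jump is within $O(1/k)$ of $p_{t_{N-1}}$ in total variation. Its phase thus becomes uniform modulo $2\pi$ as $k\to\infty$.

The last jump runs $\vartheta'=-\sin\vartheta$ for time $\Lambda$. Choose $\Lambda$ so that more than a fraction $1-\eta/2$ of the phases end within $\eta$ of $2\pi\mathbb Z$. The set $\{x:\operatorname{dist}(kx,2\pi\mathbb Z)\le\eta\}$ then has limiting probability above $1-\eta/2$ under the sampler, and $\eta/\pi$ under the data. This proves the claim for all large $k$. ∎

### C.8 Proof of Lemma 7

Let $e$ be a smooth, compactly supported field. By (4), $\|\mathcal A_ue\|_u^2=-p_u(e\cdot\nabla\mathcal A_ue)$. Expanding the right side and using $p_u\big(\mathcal A_u((e\cdot\nabla)e)\big)=0$ gives

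$$\|\mathcal A_ue\|_u^2=p_u\big(\operatorname{tr}[(\nabla e)^2]\big)-p_u\big(e^\top\nabla^2\log p_u\,e\big)\le p_u(\|\nabla e\|_F^2)+u^{-2}\|e\|_u^2,$$

where the inequality uses (6). Mollification extends this to compactly supported $C^1$ fields. If $e_u$ and $\nabla e_u$ lie in $L^2(p_u)$, multiply $e_u$ by cutoffs at radius $R$ with gradient $O(1/R)$ and apply Fatou's lemma. Otherwise the claim is trivial. ∎
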